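# Batch Ensemble for Sub-Gaussian Confidence Sets: An All-or-Nothing Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attaching a valid error bar to an estimated mean is a basic task in statistics and in sequential decision-making. Devroye, Lerasle, Lugosi and Oliveira asked which classes of distributions admit confidence intervals of Gaussian length. They also asked whether such intervals can be built from an estimator that is sub-Gaussian at many confidence levels. We settle the first question for every class that is closed under changes of units, pooling of observations and Gaussian noise. A single quantity, the imbalance, decides the matter. If it is bounded, a batch ensemble gives sub-Gaussian confidence balls in every dimension, in polynomial time and without knowledge of the covariance. If it is unbounded, no informative confidence set exists at any sample size. The answer to the second question is negative, even for closed classes.

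## 1 Introduction

Mean estimation is one of the oldest problems in statistics. A learner observes $n$ independent copies of a random variable with unknown mean $\mu$ and variance $\sigma^2$, and must locate $\mu$ with probability $1-\delta$. For Gaussian data the attainable error is of order $\sigma\sqrt{\log(1/\delta)/n}$. The median-of-means estimator attains this error whenever the variance is finite. Lugosi and Mendelson (2019) extended this to random vectors, and Hopkins (2020) did so in polynomial time.

These guarantees do not provide an error bar, because they involve the unknown variance. Devroye et al. (2016) therefore introduced *sub-Gaussian confidence intervals*, which are computed from the data, cover the mean, and have Gaussian length. They showed that such intervals yield *multiple-$\delta$* estimators, which are sub-Gaussian at many confidence levels at once. Their paper closes with a list of open problems that includes the following two.

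1. Which classes of distributions admit sub-Gaussian confidence intervals?
2. Can such intervals be recovered from multiple-$\delta$ estimators?

Existing constructions rest on sufficient conditions, such as an approximately known variance, bounded kurtosis, or sample means that fall on each side of $\mu$ with probability at least $1/3$. None of these is necessary.

We obtain a necessary and sufficient condition by starting from the bandit algorithm of Cassel, Levy and Mansour (2024). Their idea is that a confidence bound does not require a variance estimate. It suffices to adjust a batch mean until it errs on the desired side with constant probability, and then to follow the most optimistic of several independent batches. We show that, for closed classes, this mechanism is complete. With a suitable adjustment, it succeeds whenever any method does.

**Our Contributions.** We call a class closed if it is preserved by affine maps, by summing independent copies, and by adding Gaussian noise. Examples are the symmetric, log-concave and infinitely divisible laws. Our main result (Theorem 6) is a dichotomy for closed classes, in terms of an explicit ratio of clipped moments that we call the imbalance.

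If the imbalance is at most $\kappa$, there are confidence intervals of $O(\kappa)$ times the Gaussian length as soon as $n\gtrsim\kappa^2\log(e/\delta)$. Both dependences on $\kappa$ are optimal. The same condition on the marginals of a random vector gives confidence balls of dimension-free sub-Gaussian radius, as well as a multiple-$\delta$ estimator, both in polynomial time. If the imbalance is unbounded, every valid confidence set is uninformative even on Gaussian data.

We also answer the second question in the negative (Theorem 9). Finally, we show that the imbalance decides whether logarithmic bandit regret is possible (Theorem 11).

**Related work.** The closest work is Devroye et al. (2016), who use quantiles of batch means for real variables in their $k$-regular classes. Our condition contains these classes. It also covers classes in which plain batch means almost always fall on one side of $\mu$. Catoni (2012) gives intervals under a known bound on the variance or the kurtosis. For vectors, the covariance can be estimated under $L_4$–$L_2$ equivalence (Mendelson and Zhivotovskiy 2020). That route is unavailable here, since even symmetric laws admit no finite upper confidence bound on the variance.

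Bahadur and Savage (1956) ruled out informative intervals for rich classes closed under mixtures. The negative half of our dichotomy is an analogue for sums. The imbalance is a uniform version of the ratio that Griffin (2002) used to characterize tightness of Student's statistic for a fixed law.

The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) takes the hull of batch estimates. Its variant for unimodal laws enlarges the hull by a multiple of its width, which resembles our adjustment. The same authors (2023) relate asymptotically valid inference to the existence of asymptotically median-unbiased estimators. Cassel and Rosenberg (2026) use quantiles of batch means in reinforcement learning.

The semidefinite program below comes from Cheng, Diakonikolas and Ge (2019), and its analysis by Gaussian rounding follows Depersin and Lecué (2022). We use it to bound the error from above at every scale, including scales below the unknown sub-Gaussian radius.

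## 2 Preliminaries

**Problem setup.** We observe $n$ independent copies of $X\in\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$. All laws in this paper have finite variance. Norms are Euclidean for vectors and operator norms for matrices. Let
$$r_{n,\delta}=\sqrt{\frac{\operatorname{Tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|\log(e/\delta)}{n}} .$$
A confidence set $\mathcal C$ is a set-valued function of the sample. It is *$L$-sub-Gaussian* for a class at $(n,\delta)$ if every law in the class satisfies
$$\Pr\big(\mu\in\mathcal C\ \text{ and }\ \operatorname{diam}\mathcal C\le L\,r_{n,\delta}\big)\ge1-\delta .$$
For $d=1$ this is the notion of Devroye et al. (2016), up to a factor of two in $L$.

**Closure and imbalance.** Let $\mathcal P$ be a nonempty class of laws on $\mathbb R$. Its *closure* $\overline{\mathcal P}$ consists of the laws of
$$b+\lambda(X_1+\dots+X_k)+sG,\qquad b,\lambda,s\in\mathbb R,\quad k\ge1. \tag{1}$$
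Here the $X_i$ are i.i.d. with a law in $\mathcal P$, and $G$ is an independent standard Gaussian. The class is *closed* if $\overline{\mathcal P}=\mathcal P$. Every closure is closed.

Let $\psi(y)=\max\{-1,\min\{1,y\}\}$. For a real variable $X$, write $Y=X-\mu$ and define
$$a(\tau)=\mathbb E\,\psi(Y/\tau),\qquad q(\tau)=\mathbb E\,\psi(Y/\tau)^2,\qquad \operatorname{imb}(X)=\sup_{\tau>0}\frac{|a(\tau)|}{q(\tau)} .$$
Constants have imbalance zero, and $\operatorname{imb}(\mathcal P)$ denotes the supremum over the class. We often use that $a(\tau)^2\le q(\tau)$ and $\Pr(|Y|\ge\tau)\le q(\tau)$.

**Deviation bounds.** Given independent copies $Y_1,\dots,Y_m$ of $Y$, let $V=\sum_i\psi(Y_i/\tau)-m\,a(\tau)$. Let $E$ be the event that $|Y_i|\le\tau$ for all $i$. Then
$$\Pr(E)\ge1-m\,q(\tau),\qquad \mathbb EV^2\le m\,q(\tau),\qquad \sum_{i=1}^m \frac{Y_i}{\tau}=m\,a(\tau)+V\ \text{ on }E. \tag{2}$$

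We need a point estimator to serve as the center of our ball.

**Lemma 1 (Hopkins 2020).** *There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Given $\delta\le1/3$ and $n\ge C_0\log(1/\delta)$ samples, it returns $x$ with $\Pr(\|x-\mu\|>C_0r_{n,\delta})\le\delta$.*

The next bound is the standard counting argument of Lugosi and Mendelson (2019).

**Lemma 2.** *Let $A_1,\dots,A_l$ be i.i.d. centered vectors with covariance $\Gamma$, and let $\beta\in(0,1)$. Set $\rho=(12/\beta)\big(\sqrt{\operatorname{Tr}\Gamma/l}+\sqrt{\|\Gamma\|}\big)$. With probability at least $1-e^{-\beta^2l/18}$, every $v$ with $\|v\|\le1$ satisfies*
$$\#\{j:|\langle A_j,v\rangle|>\rho\}\le\beta l/3 .$$

**Proof.** We may assume $\rho>0$. Let $h(y)=\min\{|y|/\rho,1\}$ and $H=\sup_{\|v\|\le1}\frac1l\sum_jh(\langle A_j,v\rangle)$. Symmetrization and contraction give
$$\mathbb EH\le\frac{\sqrt{\|\Gamma\|}}{\rho}+\frac2\rho\sqrt{\frac{\operatorname{Tr}\Gamma}{l}}\le\frac\beta6 .$$
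By the bounded differences inequality, $H\le\beta/3$ with the stated probability. ∎

## 3 Algorithm and Main Results

The algorithm computes a center from half of the data and divides the rest into batches. Each batch produces an unbiased estimate of the mean in which the disagreement between its two halves is exaggerated. The radius measures how far these estimates reach from the center, once a small fraction of them is discarded.

Section 3.1 shows that this radius is large enough to reach the mean, and that it is of sub-Gaussian order. Section 3.2 gives the algorithm and the main theorem, whose proof is completed in Section 5.

### 3.1 An Optimistic Distance Estimator

Fix $\kappa\ge1$, a class $\mathcal P$ with $\operatorname{imb}(\mathcal P)\le\kappa$, and an integer $m\ge\kappa^2$. A batch consists of $2m$ samples. If $Z$ and $Z'$ are the averages of its two halves, its estimate is
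$$W=\frac{Z+Z'}2+11\kappa\,(Z-Z'). \tag{3}$$
The second term creates the anti-concentration that a plain batch mean may lack.

**Lemma 3.** *If $X$ is real with law in $\overline{\mathcal P}$, then $\Pr(W\ge\mu)$ and $\Pr(W\le\mu)$ are both at least $1/1200$.*

**Proof.** Suppose first that the law is in $\mathcal P$. We prove the bound $1/600$ in this case. Put $S=m(Z-\mu)$ and $S'=m(Z'-\mu)$, so that
$$2m(W-\mu)=(S+S')+22\kappa(S-S').$$
Let $F=\{|S+S'|\le22\kappa|S-S'|\}$. On $F$ we have $W\ge\mu$ if $S\ge S'$, and $W\le\mu$ if $S\le S'$. Exchanging $S$ and $S'$ preserves $F$, so it suffices to show that $\Pr(F)\ge1/300$.

If $\Pr(Y\ne0)\le1/(4m)$, then $S=S'=0$ with probability at least $1/2$, and we are done. Otherwise some $\tau$ has $q(\tau)=1/(4m)$, because $q$ is continuous with limits $\Pr(Y\neq0)$ at zero and $0$ at infinity. Rescale so that $\tau=1$. Then $|a(1)|\le\kappa/(4m)$, and $m\ge\kappa^2$ gives
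$$\operatorname{Var}\psi(Y)\ge\frac1{4m}-\frac{\kappa^2}{16m^2}\ge\frac3{16m}.$$
By (2) and Chebyshev's inequality,
$$\Pr(|S|\le\kappa/4+1)\ge1/2. \tag{4}$$

Next we show that $S'$ does not concentrate near any point. Let $\varphi$ be the characteristic function of $Y$, and let $Y'$ be an independent copy of $Y$. We use the inequalities
$$1-\frac{\sin y}{y}\ge\frac{\min\{y^2,4\}}8,\qquad \min\{(Y-Y')^2,4\}\ge(\psi(Y)-\psi(Y'))^2 .$$
They yield
$$\int_0^1\big(1-|\varphi(t)|^2\big)\,dt=\mathbb E\Big[1-\frac{\sin(Y-Y')}{Y-Y'}\Big]\ge\frac{\operatorname{Var}\psi(Y)}4\ge\frac3{64m}.$$
Hence some $t\in[0,1]$ has $|\varphi(t)|^m\le e^{-3/128}<0.977$. For every $z\in\mathbb R$ it follows that
$$0.023\le\mathbb E\big[1-\cos(t(S'-z))\big]\le\frac1{128}+2\Pr\big(|S'-z|\ge1/8\big).$$
Thus $\Pr(|S'-z|\ge1/8)\ge1/150$.

Apply this with $z=S$ and use (4) and independence. With probability at least $1/300$, both $|S|\le\kappa/4+1$ and $|S-S'|\ge1/8$ hold. In that case
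$$|S+S'|\le2|S|+|S-S'|\le(4\kappa+17)\,|S-S'|,$$
so $F$ holds.

Finally, let $X$ have the form (1). Then $W-\mu$ is the sum of two independent terms. One is $\lambda k$ times a centered estimate (3) for a law in $\mathcal P$, with $km$ in place of $m$. The other is a centered Gaussian, which has the required weak sign with probability at least $1/2$. ∎

Now let $X\in\mathbb R^d$, and let $W_1,\dots,W_l$ be the estimates (3) from $l$ independent batches. Set $\beta=1/4800$ and $\mathcal W=\{w\in[0,1]^l:\sum_jw_j\ge(1-\beta)l\}$. We estimate the distance from a point $x$ to the mean by $R(x)\ge0$, where
$$R(x)^2=\frac1{\beta l}\,\min_{w\in\mathcal W}\Big\|\sum_{j=1}^lw_j(W_j-x)(W_j-x)^\top\Big\| . \tag{5}$$

In a bandit, optimism is needed only for the best arm. Here it is needed only for the direction from $x$ to $\mu$, so the dimension plays no role.

**Lemma 4.** *Suppose that $\langle X,u\rangle$ has its law in $\overline{\mathcal P}$ for every $u$. Then every fixed $x$ satisfies*
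$$\Pr\big(R(x)\ge\|x-\mu\|\big)\ge1-e^{-\beta l/2}.$$

**Proof.** We may assume $x\ne\mu$. Let $u=(\mu-x)/\|\mu-x\|$ and $J=\{j:\langle W_j-\mu,u\rangle\ge0\}$. By Lemma 3, the indices belong to $J$ independently, each with probability at least $4\beta$. By Chernoff's bound, $|J|\ge2\beta l$ with the stated probability.

On this event, every $w\in\mathcal W$ has $\sum_{j\in J}w_j\ge\beta l$. Every $j\in J$ has $\langle W_j-x,u\rangle\ge\|x-\mu\|$. Evaluating the quadratic form in (5) at $u$ proves the claim. ∎

The bound in the other direction uses only the finiteness of the covariance.

**Lemma 5.** *With probability at least $1-e^{-\beta^2l/18}$, every $x$ satisfies*
$$R(x)\le\frac{\|x-\mu\|}{\sqrt\beta}+\frac{768\,\kappa}{\beta^{3/2}}\left(\sqrt{\frac{\operatorname{Tr}\Sigma}{ml}}+\sqrt{\frac{\|\Sigma\|}{m}}\right).$$

**Proof.** The vectors $A_j=W_j-\mu$ are centered, with covariance
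$$\Gamma=(\tfrac12+242\kappa^2)\,\Sigma/m\preceq(16\kappa)^2\,\Sigma/m .$$
Work on the event of Lemma 2. Fix $M\succeq0$ with trace one, and let $J_M=\{j:A_j^\top MA_j>16\rho^2\}$.

Draw $g\sim\mathcal N(0,M)$. For $j\in J_M$ we have $\Pr_g(|\langle A_j,g\rangle|>2\rho)\ge0.6$. Markov's inequality gives $\Pr_g(\|g\|>2)\le1/4$. So with probability at least $1/3$, the vector $v=g/2$ has $\|v\|\le1$ and $|\langle A_j,v\rangle|>\rho$. Summing over $j\in J_M$ and applying Lemma 2 gives $|J_M|\le\beta l$.

The indicator $w$ of the complement of $J_M$ therefore lies in $\mathcal W$. It satisfies
$$\sum_jw_j(W_j-x)^\top M(W_j-x)\le l\,\big(4\rho+\|x-\mu\|\big)^2 .$$
For any $w\in\mathcal W$, the norm in (5) is the maximum of the left side over $M$. This expression is bilinear in $(w,M)$, and both domains are compact and convex. The minimax theorem gives $R(x)\le(4\rho+\|x-\mu\|)/\sqrt\beta$. Substituting $\rho$ finishes the proof. ∎

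### 3.2 The Ensemble Confidence Ball

> **Algorithm 1: Ensemble Confidence Ball**
>
> 1. **Input:** $n$ samples, a confidence level $\delta$, and $\kappa\ge1$.
> 2. Set $l=\lceil18\beta^{-2}\log(3/\delta)\rceil$ and $m=\lfloor n/(4l)\rfloor$.
> 3. Compute $x$ from the first $\lfloor n/2\rfloor$ samples, using Lemma 1 at level $\delta/3$.
> 4. Form $l$ disjoint batches of size $2m$ from the other samples, and compute $W_1,\dots,W_l$ by (3).
> 5. **Output:** the closed ball with center $x$ and radius $R(x)$.

Our main result says that either this algorithm works or nothing does.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for every nonempty class $\mathcal P$.*

*(a) Suppose that $\operatorname{imb}(\mathcal P)\le\kappa$, where $1\le\kappa<\infty$. Let $X$ be a random vector of any dimension whose one-dimensional marginals lie in $\overline{\mathcal P}$. If $n\ge C\kappa^2\log(e/\delta)$, then with probability at least $1-\delta$ the output of Algorithm 1 contains $\mu$ and has diameter at most*
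$$C\kappa\left(\sqrt{\frac{\operatorname{Tr}\Sigma}{n}}+\sqrt{\frac{\|\Sigma\|\log(e/\delta)}{n}}\right).$$

*(b) Suppose that $\operatorname{imb}(\mathcal P)=\infty$, and fix any $n$ and $\delta$. Let $\mathcal C$ cover the mean with probability at least $1-\delta$ under every law in $\overline{\mathcal P}$. Then for standard Gaussian data,*
$$\Pr(b\in\mathcal C)\ge1-\delta\qquad\text{for every }b\in\mathbb R .$$
*In particular, $\overline{\mathcal P}$ has no $L$-sub-Gaussian confidence interval for any $L$, any $n$ and any $\delta<1/2$.*

Thus a closed class admits sub-Gaussian confidence intervals if and only if its imbalance is finite. We have not tried to optimize the constants.

**Dependence on the imbalance.** Neither occurrence of $\kappa$ in part (a) can be improved, even for $d=1$. The proof is in Appendix A.

**Proposition 7.** *Let $\kappa\ge8$ and $\delta\le1/4$. Suppose the class of all laws with imbalance at most $\kappa$ has an $L$-sub-Gaussian confidence interval at $(n,\delta)$. Then $n\ge\frac14\kappa^2\log(1/\delta)$ and $L\ge\kappa/46$.*

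**Computation.** The minimum in (5) is a semidefinite program, so Algorithm 1 runs in polynomial time. An exact solution is unnecessary. The proof of Lemma 4 applies to every feasible $w$, and a constant-factor approximation only changes $C$.

**An estimator for all confidence levels.** Following Devroye et al. (2016), we can combine the balls to remove $\delta$ from the input.

**Corollary 8.** *In the setting of Theorem 6(a), there is a polynomial-time estimator $\hat\mu$ that depends only on the sample and on $\kappa$, and satisfies*
$$\Pr\big(\|\hat\mu-\mu\|>3C\kappa\,r_{n,\delta}\big)\le\delta$$
*for every $\delta$ with $n\ge3C\kappa^2\log(e/\delta)$.*

**Proof.** Let $B_1,\dots,B_I$ be the outputs of Algorithm 1 at levels $2^{-1},\dots,2^{-I}$, where $I$ is the largest index allowed by Theorem 6(a). Find the smallest $i_0$ such that $B_{i_0},\dots,B_I$ intersect pairwise. Return the center of the smallest of these balls.

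Given $\delta$, let $i=\lceil\log_2(2/\delta)\rceil$. Then $\log(e2^i)\le3\log(e/\delta)$, so $i\le I$. With probability at least $1-\delta$, all of $B_i,\dots,B_I$ satisfy the conclusion of the theorem, and hence $i_0\le i$. The selected ball then meets $B_i$ and is no larger than it. Therefore $\|\hat\mu-\mu\|\le\frac32\operatorname{diam}B_i\le3C\kappa\,r_{n,\delta}$. ∎

## 4 Beyond Regular Distributions

We now bound the imbalance of several families, and then turn to the second question.

**Symmetric distributions.** The function $\psi$ is odd, so symmetric laws have imbalance zero. Theorem 6(a) and Corollary 8 therefore hold with absolute constants for every centrally symmetric vector with finite covariance.

**Moment ratios.** Every nonconstant $X$ satisfies
$$\operatorname{imb}(X)\le\frac{2\sigma}{\mathbb E|X-\mu|}. \tag{6}$$
Indeed, Cauchy–Schwarz gives $\mathbb E[|Y|\mathbf 1\{|Y|>\tau\}]\le\sigma\sqrt q$. Since $\mathbb EY=0$ and $a^2\le q$, this implies $|a|\le\min\{1,\sigma/\tau\}\sqrt q$. It also implies $\mathbb E|Y|\le(\tau+\sigma)\sqrt q$. Multiplying these two inequalities gives (6).

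By Hölder's inequality, $\|Y\|_{L_p}\le\eta\sigma$ with $p>2$ then implies $\operatorname{imb}(X)\le2\eta^{p/(p-2)}$. This covers bounded kurtosis and log-concave laws.

**Regular distributions.** Devroye et al. (2016) call a law *$k$-regular* if, for all $m\ge k$, a sum of $m$ centered copies is nonnegative with probability at least $1/3$ and nonpositive with probability at least $1/3$. Such a law has imbalance at most $16\sqrt k$.

To see this, suppose that $|a|/q>16\sqrt k$ for some $\tau$. Then $q\le q^2/a^2<1/(256k)$. So $m=\lfloor1/(8q)\rfloor$ satisfies $m\ge k$ and $m|a|>1$. By (2) and Chebyshev's inequality, the sum has the strict sign of $a$ with probability at least $3/4$. This contradicts regularity.

**Bounded imbalance without regularity.** Fix $M\ge1$. Let $Y=4^i$ with probability $2^{-i}$ for $i=1,\dots,M$. With the remaining probability $2^{-M}$, let $Y=-h$, where $h=2^M(2^{M+1}-2)\ge4^M$. This variable is centered.

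For $\tau\ge h$ we have $a(\tau)=0$. For $\tau<h$, let $i$ be the number of positive atoms below $\tau$. Then
$$q(\tau)\ge\Pr(|Y|\ge\tau)=2^{-i},\qquad |a(\tau)|\le2^{-i}+\frac1\tau\sum_{j=1}^i2^j\le3\cdot2^{-i}.$$
So the whole family has imbalance at most $3$. Yet an average of $m$ copies is at most its mean with probability no more than $m2^{-M}$. No batch size makes plain batch means anti-concentrate uniformly over this family, with any constant. This is why (3) needs its second term.

**Rare events.** Suppose that $X$ has mean $p\in(0,1/2]$ and equals zero with probability at least $1-2p$. At $\tau=\sqrt p$ we have $q\le3p$ and $a\le-\sqrt p+4p$. Hence
$$\operatorname{imb}(X)\ge(p^{-1/2}-4)/3. \tag{7}$$
In particular, Theorem 6(b) applies to any closed class that contains the Poisson laws.

**The reverse implication.** Multiple-$\delta$ estimators can exist where confidence intervals do not. The proof is in Section 6.

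**Theorem 9.** *There are a closed class and an absolute constant $C'$ with the following properties.*

*(a) The class has no $L$-sub-Gaussian confidence interval for any $L$, any $n$ and any $\delta<1/2$.*

*(b) For each $n\ge2$, a single estimator satisfies $\Pr(|\hat\mu-\mu|>C'r_{n,\delta})\le\delta$ for every law in the class and every $\delta$ with $n\ge C'\log(n)\log(e/\delta)$.*

**Classes that are not closed.** Theorem 6(a) applies to every class of finite imbalance, but we prove necessity only for closures. Some such restriction is needed. The laws of $2j+\mathrm{Ber}(1/j)$, $j\ge2$, have unbounded imbalance, although one observation identifies the law. Classes with a prescribed variance also fall outside the characterization. For those, Devroye et al. (2016) already provide intervals.

## 5 Proof of Theorem 6

For part (a), take $C$ large enough that $n\ge8\kappa^2l$ and that Lemma 1 applies to the first half of the sample. Then $m\ge n/(8l)\ge\kappa^2$.

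Condition on the first half. This fixes $x$ and leaves the batches independent. By the choice of $l$, Lemmas 4 and 5 each fail with probability at most $\delta/3$. The guarantee of Lemma 1 also fails with probability at most $\delta/3$. When all three hold,
$$\|x-\mu\|\le R(x)\le\frac{C_0\,r_{\lfloor n/2\rfloor,\,\delta/3}}{\sqrt\beta}+\frac{768\,\kappa}{\beta^{3/2}}\left(\sqrt{\frac{8\operatorname{Tr}\Sigma}{n}}+\sqrt{\frac{8l\|\Sigma\|}{n}}\right).$$
Since $\beta$ is an absolute constant and $l=O(\log(e/\delta))$, part (a) follows.

For part (b), we show that pooling turns a large imbalance into a shift of the mean that samples cannot detect.

**Lemma 10.** *Suppose that $\operatorname{imb}(\mathcal P)=\infty$. For all $b\in\mathbb R$ and $\varepsilon>0$, some $Q\in\overline{\mathcal P}$ has mean $b$ and $\mathrm{KL}(\mathcal N(0,1)\,\|\,Q)\le\varepsilon$.*

**Proof.** Let $\eta=\min\{\varepsilon/3,1/2\}$. Choose a law in $\mathcal P$ and a scale $\tau$ with
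$$|a|/q\ge\max\{\eta^{-1/2},\,2|b|/\eta\}.$$
Then $q\le q^2/a^2\le\eta$. So $m=\lfloor\eta/q\rfloor$ satisfies $\eta/2\le mq\le\eta$, and hence $m|a|\ge|b|$. Put $\lambda=-b/(ma)$, so that $|\lambda|\le1$. Let $Q$ be the law of
$$\lambda\Big(\sum_{i=1}^m\frac{Y_i}{\tau}-ma\Big)+G .$$
This law lies in $\overline{\mathcal P}$ and has mean $b$.

Let $f$ be its density, and let $\phi$ be the standard Gaussian density. By (2) and Jensen's inequality,
$$\log f(y)\ge\log\Pr(E)+\mathbb E\big[\log\phi(y-\lambda V)\,\big|\,E\big].$$
Integrating against $\phi$ gives
$$\mathrm{KL}(\mathcal N(0,1)\,\|\,Q)\le-\log\Pr(E)+\tfrac12\,\mathbb E[V^2\mid E]\le-\log(1-\eta)+\frac{\eta}{2(1-\eta)}\le3\eta. \qquad ∎$$

Fix $b$ and take $Q$ from Lemma 10. Under $Q$, the event $b\in\mathcal C$ has probability at least $1-\delta$. By Pinsker's inequality, it has probability at least $1-\delta-\sqrt{n\varepsilon/2}$ for standard Gaussian data. Letting $\varepsilon\to0$ proves the first claim of part (b).

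For the second claim, note that $\mathcal N(0,1)\in\overline{\mathcal P}$, and take $b>L\,r_{n,\delta}$ with $r_{n,\delta}$ computed for this law. The events $\{b\in\mathcal C\}$ and $\{0\in\mathcal C,\ \operatorname{diam}\mathcal C\le L\,r_{n,\delta}\}$ are disjoint. They cannot both have probability greater than $1/2$. ∎

## 6 Proof of Theorem 9

For $j\ge2$, let $U_j\sim\mathrm{Ber}(1/j)$. Independently, let $T_j$ take each of the values $\pm\sqrt{j2^j}$ with probability $1/(2j)$, and zero otherwise. Let $\mathcal P$ consist of the laws of $U_j+T_j$. By (7) with $p=1/j$, its imbalance is infinite. Theorem 6(b) then gives part (a) for the closed class $\overline{\mathcal P}$.

For part (b), take a law of the form (1) built from $U_j+T_j$. We may assume that its variance $\sigma^2$ is positive. Put $\gamma=\sigma/\sqrt n$, and let $Z$ be an average of $m\ge\log_2n$ copies. We claim that
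$$\Pr(Z\le\mu+\gamma)\ge1/8,\qquad\Pr(Z\ge\mu-\gamma)\ge1/8. \tag{8}$$
The variable $Z-\mu$ is the sum of a symmetric variable and the independent variable
$$D=\frac\lambda m\Big(\mathrm{Bin}(km,1/j)-\frac{km}j\Big).$$
There are two cases.

- Suppose $j<m$. Greenberg and Mohri (2014) show that $\Pr(\mathrm{Bin}(N,p)\ge Np)>1/4$ whenever $p>1/N$. Apply this with $N=km$, to $p=1/j$ and to $p=1-1/j$. It follows that $D$ has each weak sign with probability at least $1/4$.
- Suppose $j\ge m$. Since $\sigma^2\ge\lambda^2k2^j$, we have $\operatorname{Var}D\le\lambda^2k/4\le\sigma^2/(4n)$. Hence $|D|\le\gamma$ with probability at least $3/4$.

The symmetric part has each weak sign with probability at least $1/2$, so (8) holds in both cases.

For each multiple $l$ of $16$ with $l\le n/\lceil\log_2n\rceil$, form $l$ batch means of size $m=\lfloor n/l\rfloor$. Let $I_l$ be the interval from the $(l/16)$-th smallest of them to the $(l/16)$-th largest. Chebyshev's inequality gives $\Pr(|Z-\mu|>6\sigma/\sqrt m)\le1/36$. Combining this with (8) and Hoeffding's inequality, with probability at least $1-3e^{-l/512}$,
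$$I_l\cap[\mu-\gamma,\mu+\gamma]\ne\emptyset\qquad\text{and}\qquad I_l\subseteq\Big[\mu-\frac{6\sigma}{\sqrt m},\ \mu+\frac{6\sigma}{\sqrt m}\Big]. \tag{9}$$

The estimator starts at $0$ and projects successively onto $I_{16},I_{32},I_{48},\dots$. Given $\delta$, there is a multiple $l_0=O(\log(e/\delta))$ of $16$ such that, with probability at least $1-\delta$, (9) holds for all admissible $l\ge l_0$. The assumption on $n$ makes $l_0$ itself admissible.

After the projection onto $I_{l_0}$, the error is at most $6\sigma\sqrt{2l_0/n}$. Each later projection lands between the current point and a point of $[\mu-\gamma,\mu+\gamma]$. The final error is therefore also at most $6\sigma\sqrt{2l_0/n}=O(r_{n,\delta})$. ∎

## A Optimality in the Imbalance

**Proof of Proposition 7.** The point mass at zero belongs to the class, so the interval must be $\{0\}$ on the all-zero sample. By (6), $\mathrm{Ber}(p)$ with $p=2/\kappa^2$ also belongs to the class. Coverage under this law forces $\delta\ge(1-p)^n\ge e^{-2pn}$, which is the bound on $n$.

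For the bound on $L$, set $p=\log(1/(2\delta))/(2n)$. The first part gives $p\le1/2$, and $\delta\le1/4$ gives $p\ge\log(e/\delta)/(8n)$. Let $P$ be uniform on $\{-1,1\}$. Let $Q$ draw from $P$ with probability $1-p$, and return $\kappa/(8\sqrt p)$ otherwise.

Under $Q$ we have $\sigma^2\le1+\kappa^2/64\le\kappa^2/32$ and $\mathbb E|X-\mu|\ge1/2$. By (6), both $P$ and $Q$ belong to the class. The mean of $Q$ is
$$\frac{\kappa\sqrt p}8\ge\frac\kappa{23}\sqrt{\frac{\log(e/\delta)}n}.$$

Under $P$, with probability at least $3/4$ the interval contains zero and has length at most $2L\sqrt{\log(e/\delta)/n}$. If $L<\kappa/46$, such an interval misses the mean of $Q$. Since $Q^n\ge(1-p)^nP^n\ge2\delta P^n$, this happens with probability at least $3\delta/2$ under $Q$. That contradicts coverage. ∎

## B Logarithmic Regret

Consider a $K$-armed bandit whose loss distributions lie in $\overline{\mathcal P}$, with gaps $\Delta_i$ and variances $\sigma_i^2$. When the scale is unknown, logarithmic regret is possible under bounded kurtosis (Lattimore 2017). It is impossible over all sub-Gaussian laws (Ashutosh et al. 2021). For closed classes, the imbalance marks the exact boundary.

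**Theorem 11.** *If $\operatorname{imb}(\mathcal P)\le\kappa$ with $1\le\kappa<\infty$, then an algorithm given only $\kappa$ and the horizon $T\ge2$ has expected regret*
$$O\Big(\kappa^2\sum_{i:\Delta_i>0}\Big(\frac{\sigma_i^2}{\Delta_i}+\Delta_i\Big)\log T\Big).$$
*If $\operatorname{imb}(\mathcal P)=\infty$, then no algorithm has expected regret $O(\log T)$ on every two-armed instance, even with an instance-dependent constant.*

**Proof.** For the upper bound, give each arm an index equal to the left endpoint of the output of Algorithm 1 at level $T^{-2}$. The index is $-\infty$ while the arm has fewer than $C\kappa^2\log(eT^2)$ samples. In each round, play an arm with the smallest index.

Fix a suboptimal arm $i$ and an optimal arm. With probability at least $1-2/T$, Theorem 6(a) holds for both arms at all admissible sample sizes up to $T$. On this event, playing arm $i$ with $n$ samples and a finite index requires
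$$\Delta_i\le2C\kappa\,\sigma_i\sqrt{\log(eT^2)/n}.$$
So arm $i$ is played $O(\kappa^2(1+\sigma_i^2/\Delta_i^2)\log T)$ times. The failure event adds at most two plays in expectation.

For the lower bound we use the change of measure of Burnetas and Katehakis (1996). Let the first arm have constant loss $-1$, and let the second have law $\mathcal N(0,1)$. In an alternative instance, replace the second law by $Q$ from Lemma 10, with $b=-2$. Denote the two expected regrets by $\mathrm{Reg}_T$ and $\mathrm{Reg}'_T$.

Both gaps equal one, so $\mathrm{Reg}_T$ is the expected number of plays of the second arm in the first instance. The divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Lemma 15.1 and Theorem 14.2) give
$$\mathrm{Reg}_T+\mathrm{Reg}'_T\ge\frac T4\exp(-\varepsilon\,\mathrm{Reg}_T).$$
If both regrets were $O(\log T)$, then $\liminf_T\mathrm{Reg}_T/\log T\ge1/\varepsilon$. The first instance does not depend on $\varepsilon$, so letting $\varepsilon\to0$ gives a contradiction. ∎
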